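# Tight One-Pass Space Bounds for Finding Weak Bipartite-Like Clusters in Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, De and Sun (ICML 2025) sparsify a graph online, using a degree oracle, so that $k$ bipartite-like clusters survive. They assume that the $k$-way dual Cheeger constant $\bar\rho(k)$ is at least $1/\log n$. We determine the cost of dropping this assumption for one-pass algorithms that have a degree oracle and must return the clusters, on graphs with polynomially bounded integer weights.

For fixed $k\ge2$ and $t\ge1$, every fixed approximation ratio below $k+t-1$ requires $\widetilde\Omega(n^{1+1/t})$ bits. Every fixed ratio above $k+t-1$ is achievable with $\widetilde O(n^{1+1/(t+1)})$ bits and exponential-time post-processing. Both bounds hold for undirected and for directed graphs. For a constant ratio in nearly-linear space, the assumption can be weakened to $\bar\rho(k)\ge1/\mathrm{polylog}\,n$ and no further.

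## 1 Introduction

A bipartite-like cluster is a pair of vertex sets joined by edges that are heavy relative to the volume of the pair. Such pairs describe, for instance, opposing sides in a conflict network, or the origin and destination of a migration flow [MS21]. Das, De and Sun [DDS25] showed that they survive a simple online sampling procedure that consults vertex degrees. Their theorem for undirected graphs concerns a constant number of clusters of quality at least $1/\log n$. Their theorem for digraphs needs quality close to $1$. Since the conclusions are multiplicative, it is natural to ask whether a better online algorithm could do without these hypotheses.

**Our Results.** Let $G=(V,E,w)$ have $n$ vertices. A *cluster* is a pair of disjoint sets $A,B\subseteq V$. Its quality and the $k$-way dual Cheeger constant are
$$\overline\phi_G(A,B)\triangleq\frac{2w(A,B)}{\mathrm{vol}(A\cup B)},\qquad \bar\rho_G(k)\triangleq\max_{(A_1,B_1),\dots,(A_k,B_k)}\ \min_{1\le i\le k}\overline\phi_G(A_i,B_i),$$
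where the maximum is over $k$ vertex-disjoint clusters. An *$\alpha$-approximation* consists of $k$ vertex-disjoint clusters, each of quality at least $\bar\rho_G(k)/\alpha$ in $G$.

We study algorithms that know all degrees in advance, read the edges once in an arbitrary order, and then return an $\alpha$-approximation. Building a sparsifier online and then clustering it is one such algorithm. We ask for the clusters themselves because the inequality $\bar\rho_{G^*}(k)=\Omega(\bar\rho_G(k))$, taken alone, is satisfied by any $k$ disjoint edges. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$ whose exponents may depend on the fixed parameters.

**Theorem 1 (Lower bound).** *Fix integers $k\ge2$ and $t\ge1$, and a ratio $1\le\alpha<k+t-1$. Every one-pass algorithm with a degree oracle that finds an $\alpha$-approximation in weighted undirected graphs uses $\widetilde\Omega(n^{1+1/t})$ bits. Under the promise $\bar\rho_G(k)\ge\tau$, where $\tau\le1/\log^c n$ for a constant $c=c(k,t,\alpha)$, it uses $\widetilde\Omega(\min\{n/\tau,\,n^{1+1/t}\})$ bits.*

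Our second result shows that every step of this bound is in the right place.

**Theorem 2 (Matching algorithm).** *Fix integers $k,t\ge2$ and a ratio $\alpha>k+t-2$. For undirected or directed graphs with polynomially bounded integer weights, a one-pass algorithm with a degree oracle finds an $\alpha$-approximation using $\widetilde O(n^{1+1/t})$ bits. Under the promise $\bar\rho_G(k)\ge\tau$, every fixed ratio $\alpha>1$ is achievable with $\widetilde O(n/\tau)$ bits. Both algorithms use exponential time after the pass.*

For fixed $k\ge2$ and no promise, the space complexity is therefore as follows.

| Ratio | $1\le\alpha<k$ | $k<\alpha<k+1$ | $k+1<\alpha<k+2$ | $k+t-2<\alpha<k+t-1$ |
|---|---|---|---|---|
| Bits | $\widetilde\Theta(n^2)$ | $\widetilde\Theta(n^{3/2})$ | $\widetilde\Theta(n^{4/3})$ | $\widetilde\Theta(n^{1+1/t})$ |

We draw three consequences. First, the hypothesis $\bar\rho_G(k)\ge1/\log n$ of [DDS25] is necessary up to the power of the logarithm. If clusters may have quality $1/\log^{\omega(1)}n$, nearly-linear space gives no constant ratio, even for $k=2$. This holds although the spectral gap in the size bound of [DDS25] is a constant on our instances. Secondly, a ratio below $k$ requires essentially as much space as storing the whole graph. Thirdly, for fixed $k\ge2$, the best ratio in nearly-linear space is $\Theta(\log n/\log\log n)$ (Corollary 12).

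The degree oracle is also needed.

**Theorem 3 (No degree oracle).** *Let $k=2$ and $1\le\alpha\le n/100$. Every one-pass algorithm without a degree oracle that finds an $\alpha$-approximation in weighted undirected graphs uses $\Omega(n^2/\alpha^2)$ bits.*

Our lower bounds use edge weights, and concern finding clusters rather than estimating $\bar\rho_G(k)$. We do not determine the complexity when $\alpha$ is exactly one of the integers $k,k+1,\dots$.

**Related Work.** Trevisan [Tre09] related a single bipartite-like cluster to the top of the Laplacian spectrum, and Liu [Liu15] treated $k$ clusters. Macgregor and Sun [MS21] gave local algorithms, and used the two-copy representation of digraphs that we adopt. The sampler of [DDS25] builds on that of Sun and Zanetti [SZ19]. Sparsifiers with additive error were studied by Bansal, Svensson and Trevisan [BST19], but an error proportional to volume says little about weak clusters. We know of no earlier super-linear space lower bound for our problem.

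The problem is also related to densest subgraph, with degrees acting as vertex weights. For unit vertex weights, edge sampling gives a $(1+\varepsilon)$-approximation in $\widetilde O(n)$ space [MTVV15, EHW16]. The $\widetilde O(n/\tau)$ part of Theorem 2 is that standard argument applied to degree-based sampling. For directed densest subgraph, a one-pass $O(\log n)$-approximation in nearly-linear space is known [MPQR25].

The closest lower-bound technique we know is Konrad's [Kon21], for finding a high-degree vertex together with many of its neighbours. We borrow from it the use of nested random sets of surviving vertices. That idea alone does not suffice here, because a cluster may contain many high-degree vertices and may guess their neighbours. Our construction handles both possibilities by repeatedly merging blocks of vertices at random, and by placing their neighbours at different degree scales.

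## 2 Preliminaries

**The model.** Graphs have no loops, and their weights are positive integers bounded by $n^{O(1)}$. Each edge appears once in the stream, with its weight. The order is fixed before the algorithm tosses its coins. The degree oracle is free. The space of an algorithm is the maximum number of bits it keeps between edges, and it produces its output after the pass.

Lower bounds apply to success probability $2/3$. "With high probability" means with probability $1-n^{-c}$, for a constant $c$ that can be made as large as needed. We write $\kappa\triangleq k-1$. Appendix A lists the standard inequalities that we use.

**Directed graphs.** In a digraph, $w(A,B)$ is the weight of the arcs from $A$ to $B$, and
$$\overline\phi(A,B)\triangleq \frac{2w(A,B)}{\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)}.$$
The oracle returns in-degrees and out-degrees. A cluster of volume zero has quality zero. Replacing each undirected edge by two opposite arcs preserves the quality of every cluster. It therefore suffices to prove lower bounds for undirected graphs and upper bounds for digraphs.

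## 3 Proof of Theorem 1

**Theorem 4 (Formal statement of Theorem 1).** *There is an absolute constant $C$ with the following property. Let $k\ge2$ and $t\ge1$ be integers, let $\varepsilon\in(0,1/2]$ and $\tau\ge0$, and put*
$$N\triangleq\min\{1/\tau,\ n^{1/t}\},\qquad Q\triangleq\big((k+t)\,\varepsilon^{-1}\log n\big)^{C(1+k/t)/\varepsilon}.$$
*Suppose that $N\ge Q$. Consider a one-pass algorithm with a degree oracle that finds a $(1-\varepsilon)(k+t-1)$-approximation in all $n$-vertex undirected graphs with weights at most $n^3$ and $\bar\rho_G(k)\ge\tau$. Then the algorithm uses more than $nN/Q$ bits.*

The hard graph has one trivial cluster around a hub, and $\kappa$ weak clusters around vertices that we call *centres*. In suitable units, a centre of a planted cluster collects weight $\kappa$ in the first phase, weight $1$ in each of $t-1$ further phases, and weight $1$ at the end. The total is $k+t-1$.

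An algorithm can collect weight by remembering neighbourhoods or by guessing them. Random merging makes memory useful in essentially one short round per centre. The prescribed degrees make guessing useful in only one phase per centre. Finally, the $\kappa$ clusters must share the neighbours from the first phase. So some output cluster collects only about one unit per centre.

**Parameters.** Set
$$\alpha_0=\kappa+t,\quad J=\lceil8/\varepsilon\rceil,\quad\delta=1/J,\quad T=(\alpha_0-1)J,\quad \ell=\lceil\log_2n\rceil,$$
$$r=200\,TJ\ell^2,\qquad R=r^T,\qquad H=\lfloor N/r^{1+T/t}\rfloor .$$
For large $C$ we have $Q\ge r^{8+T/t}$, and hence
$$H\ge r^2,\qquad TH\le1/\tau,\qquad \kappa RH^t\le n/3,\qquad nH/r^6\ge nN/Q.\tag{3.1}$$
Let $h_s=\kappa RH^{t+1-s}$ for $1\le s\le t+1$, and let $D=\lfloor n/(3Th_2)\rfloor$. For $1\le s\le t$ put
$$D_s=DH^{s-1},\qquad\omega_s=H^{t-s},\qquad \Delta=DH^{t-1},\qquad P=J\Delta .$$
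Since $n/(3Th_2)\ge H/T\ge r$, we have
$$D\ge r,\qquad \omega_sD_s=\Delta,\qquad D_sh_{s+1}=Dh_2,\qquad D_sh_s\ge \frac{nH}{6T}.\tag{3.2}$$

**The hard distribution.** The stream has $T$ rounds and an ending. The first $\kappa J$ rounds form phase $1$, and each of the phases $2,\dots,t$ has $J$ rounds. We write $s(p)$ for the phase of round $p$. The vertices are:

- a set $U_1$ of $h_1$ centres;
- for each round $p$ of phase $s$, a *pool* $V_p$ consisting of $D_s$ buckets of $h_{s+1}$ vertices each;
- vertices $y_1,\dots,y_\kappa$ and a hub $z$;
- the remaining vertices, called *leaves*. By (3.1) there is at least one.

The active centres are partitioned into *blocks*, which have size $r^p$ after round $p$. Initially every centre is active and is a block by itself. Round $p$, in phase $s$, proceeds as follows.

1. Order the active blocks uniformly at random. If this is the first round of a phase $s\ge2$, only the first $1/H$ fraction of them stay active. The set of centres active in phase $s$ is called $U_s$, and has size $h_s$.
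2. Order the centres within each block, uniformly and independently. Split the sequence of blocks into runs of $r$ consecutive blocks. Within a run, for each $j$, the $j$-th centres of its $r$ blocks form a *group*. Merge each run into one block.
3. Every group $g$ chooses one vertex from each bucket of $V_p$, uniformly and independently. Call the chosen set $\Gamma(g)$. Insert all edges between $g$ and $\Gamma(g)$, with weight $\omega_s$.
4. Join each vertex of $V_p$ to $z$, with the weight that brings its degree to $rH\omega_s$.

An edge of non-positive weight in step 4 is omitted. We call the outcome *valid* if no pool vertex is chosen by more than $H$ groups. In that case step 4 gives exactly the stated degrees.

After round $T$, let $A_1,\dots,A_\kappa$ be the first $\kappa$ blocks. Their union $U_{t+1}$ has size $h_{t+1}$. The ending inserts three kinds of edges:

- an edge of weight $P$ from $y_i$ to each centre of $A_i$;
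- an edge from each centre to $z$, bringing the degree of the centre to $THP$;
- an edge of weight $n^3$ from each leaf to $z$.

Before its hub edge, a centre has degree at most $T\Delta+P=\alpha_0P<THP$. Also $THP=(T\Delta)(HJ)\le n^2$ and $rH\omega_s\le n$. Thus all weights are integers in $[1,n^3]$.

The total weight of the edges avoiding $z$ is the same in every outcome. It follows that **all valid outcomes have the same degrees**, including at $z$. We give the algorithm this list of degrees and run it on every outcome, valid or not.

**Lemma 5.** *With probability at least $0.99$, the outcome is valid and*
$$\bar\rho_G(k)\ \ge\ \frac{1-\delta}{1+2\delta}\cdot\frac{2\alpha_0}{TH}\ \ge\ \tau .$$

*Proof.* The number of groups choosing a given pool vertex is binomial with mean $(h_s/r)/h_{s+1}=H/r$. It exceeds $H$ with probability at most $(e/r)^H\le n^{-2}$. So the outcome is valid with probability at least $1-1/n$.

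Let $B_i$ consist of $y_i$ and the pool vertices that are adjacent to $A_i$ but to no other $A_j$. In every round, $U_{t+1}$ is a union of $\kappa R/r$ groups, and each bucket has at least $\kappa R$ vertices. A vertex chosen by a group inside $A_i$ is therefore missing from $B_i$ with probability at most $1/r$. By Markov's inequality and a union bound, with probability at least $1-\kappa J/r\ge 0.995$ every $i$ satisfies
$$w(A_i,B_i)\ge(1-\delta)RT\Delta+RP\ge(1-\delta)\alpha_0PR .$$
In a valid outcome,
$$\mathrm{vol}(A_i\cup B_i)\le R\cdot THP+T\cdot\frac Rr\cdot rH\Delta+RP\le(1+2\delta)\,THPR .$$
This gives $\kappa$ clusters of the stated quality. The $k$-th cluster pairs $z$ with the leaves. The other edges at $z$ weigh at most $n^3$ in total, so its quality is at least $2/3\ge2\alpha_0/(TH)$. The comparison with $\tau$ follows from (3.1). ∎

**What the algorithm remembers.** Fix the coins of an algorithm that uses $\mathcal S\le nH/r^6$ bits. The *transcript* consists of the orderings in steps 1 and 2 of all rounds, and the memory states $m_1,\dots,m_T$ at the ends of the rounds. It determines the ending, and hence the output.

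Let $\Gamma_p$ be the tuple of choices made in step 3 of round $p$. Given all orderings, the tuples $\Gamma_1,\dots,\Gamma_T$ are independent and uniform. Conditioning further on the memory states imposes one constraint on each $\Gamma_p$ separately, namely that it takes $m_{p-1}$ to $m_p$. So the law of $\Gamma_p$ given the whole transcript depends only on the transcript up to round $p$.

For a group $g$ of round $p$, let $I_g$ be the relative entropy, in nats, of the conditional law of $\Gamma(g)$ with respect to its uniform prior. By superadditivity, the sum of $I_g$ over the groups of round $p$ is at most the relative entropy of the conditional law of $\Gamma_p$. The expectation of the latter is at most the entropy of $m_p$. Hence
$$\mathbf E\Big[\sum_{g\text{ in round }p}I_g\Big]\le\mathcal S.\tag{3.3}$$
A group $g$ of phase $s$ is *known* if $I_g>D_s/r$. A member of a group is *marked* if it belongs to a known group of an earlier round.

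**Lemma 6.** *With probability at least $0.98$, every group has fewer than $3\ell$ marked members.*

*Proof.* A round of phase $s$ has $h_s/r$ groups. By (3.3) and (3.2), the expected fraction of them that are known is at most
$$\frac{\mathcal S r^2}{D_sh_s}\le\frac{6T}{r^4}.$$
Let $\gamma_p$ be the fraction of the centres active in round $p$ that lie in a known group of some round up to $p$, and let $\gamma_0=0$. Step 1 uses fresh randomness, so it preserves this fraction in expectation. Therefore $\mathbf E[\gamma_p]\le6T^2/r^4$. The probability that some $\gamma_p$ exceeds $1/r$ is at most $6T^3/r^3\le0.01$.

Condition on the first $p-1$ rounds, and suppose that $\gamma_{p-1}\le1/r$. A given group of round $p$ takes one uniform centre from each of $r$ distinct uniformly chosen blocks. By Maclaurin's inequality, any $3\ell$ specified members are all marked with probability at most $\gamma_{p-1}^{3\ell}$. So the group has at least $3\ell$ marked members with probability at most
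$$\binom r{3\ell}r^{-3\ell}\le\frac1{(3\ell)!}\le n^{-3}.$$
There are at most $n^2$ groups, and a union bound completes the proof. ∎

**Lemma 7.** *With probability at least $0.96$, one of the $k$ disjoint output clusters has internal weight at most $(1+4\delta)/(TH)$ times its volume, where volume is computed from the prescribed degrees.*

*Proof.* At least $\kappa$ output clusters avoid $z$. Among them, take one with the fewest vertices in the pools of phase $1$, and let $X$ be its vertex set. This choice is determined by the transcript. Put
$$C_X=X\cap U_1,\qquad X_p=X\cap V_p,\qquad a_g=|X\cap g|,\qquad \Lambda=\sum_p\omega_{s(p)}|X_p| .$$
Phase $1$ has $\kappa J$ pools and every other phase has $J$. Thus, for every $s$,
$$\sum_{p:\,s(p)=s}|X_p|\le JD_sh_{s+1}.\tag{3.4}$$
The prescribed degrees give
$$\mathrm{vol}(X)\ge TH\Big(P|C_X|+\frac rT\Lambda\Big).\tag{3.5}$$

For a group $g$ of round $p$ in phase $s$, and a set $W\subseteq V_p$, define
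$$Y_g(W)\triangleq|W\cap\Gamma(g)|-(1+\delta)\frac{|W|}{h_{s+1}} .$$
The buckets are independent and $e^\delta-1\le\delta(1+\delta)$. Hence, for every fixed $W$, the prior satisfies
$$\mathbf E\big[e^{\delta Y_g(W)}\big]\le1.\tag{3.6}$$
Write $Y_g^+=\max\{Y_g(X_p),0\}$ and $\omega_g=\omega_s$. The total weight inside $X$ is at most
$$P|X\cap U_{t+1}|+(1+\delta)\sum_p\omega_{s(p)}\frac{|X\cap U_{s(p)}|\,|X_p|}{h_{s(p)+1}}+\sum_g\omega_ga_gY_g^+ .\tag{3.7}$$

*Guessing.* In the middle term of (3.7), split $U_s$ into $U_s\setminus U_{s+1}$ and $U_{s+1}$. Use (3.4) for the first part and $|U_{s+1}|=h_{s+1}$ for the second. The term is then at most
$$(1+\delta)P\sum_{s=1}^t|X\cap(U_s\setminus U_{s+1})|+2\Lambda .$$
So the first two terms of (3.7) total at most $(1+\delta)P|C_X|+2\Lambda$.

*Groups that are not known.* Condition on the transcript, which fixes $X$. By (3.6), the prior mean of $e^{\delta Y_g^+}$ is at most $2$. If $g$ is not known, the entropy inequality gives
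$$\mathbf E[Y_g^+\mid\text{transcript}]\le J(I_g+\ln2)\le\frac{2JD_s}r\le\frac{D_s}{100T}.$$
In each round $\sum_ga_g\le|C_X|$. These groups therefore contribute at most $\Delta|C_X|/100$ in expectation to the last term of (3.7). With probability at least $0.99$ they contribute at most $\Delta|C_X|$.

*Known groups.* We claim that, with probability at least $1-2/n$,
$$\sum_{g\in\mathcal G}Y_g(W)\le3J\ell\,(|\mathcal G|+|W|)\tag{3.8}$$
for every round $p$, every set $\mathcal G$ of its groups, and every $W\subseteq V_p$. Indeed, by (3.6) and independence, a pair with $|\mathcal G|+|W|=j$ violates (3.8) with probability at most $e^{-3\ell j}\le n^{-3j}$. Each of the $T\le n$ rounds has at most $n^j$ such pairs. Summing over $j\ge1$ proves the claim.

Assume (3.8) and the conclusion of Lemma 6. Let $a_g'$ count the unmarked members of $g$ in $X$, so that $a_g\le a_g'+3\ell$. A centre is an unmarked member of at most one known group. Hence $\sum_{g\text{ known}}a'_g\le|C_X|$. Also $\omega_gY_g^+\le\Delta$ for every $g$.

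In each round, apply (3.8) with $W=X_p$ to the known groups that have $a_g>0$ and $Y_g^+>0$. There are at most $|C_X|$ of them. We obtain
$$\sum_{g\text{ known}}\omega_ga_gY_g^+\le\Delta|C_X|+9J\ell^2\sum_p\omega_{s(p)}\big(|C_X|+|X_p|\big)\le2\Delta|C_X|+9J\ell^2\Lambda .$$
The last step uses $\omega_s\le\Delta/D$ and $9J\ell^2T\le r\le D$.

All these events hold together with probability at least $0.96$. Since $\Delta=\delta P$, the quantity (3.7) is then at most
$$(1+4\delta)P|C_X|+(9J\ell^2+2)\Lambda .$$
As $9J\ell^2+2\le r/T$, comparison with (3.5) proves the lemma. ∎

**Proof of Theorem 4.** Fix any value of the coins of an algorithm using at most $nH/r^6$ bits. By Lemmas 5 and 7, with probability at least $0.95$ the graph is valid, it satisfies the promise, and some output cluster has quality at most
$$\frac{2(1+4\delta)}{TH}\le\frac{(1+4\delta)(1+2\delta)}{1-\delta}\cdot\frac{\bar\rho_G(k)}{\alpha_0}\le\frac{\bar\rho_G(k)}{(1-7\delta)\alpha_0}<\frac{\bar\rho_G(k)}{(1-\varepsilon)\alpha_0}.$$
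Averaging over the coins gives a valid input, satisfying the promise, on which the algorithm fails with probability at least $0.95$. The theorem follows from (3.1). ∎

**The spectral gap of the instances.** The size bound of [DDS25] is inversely proportional to the $(k+1)$-th smallest eigenvalue of $\mathcal J_G=I+D_G^{-1/2}A_GD_G^{-1/2}$. In a valid outcome, the edges at $z$ form a star, whose adjacency matrix has one negative eigenvalue. Every other edge joins a centre $u$ to a non-centre $v$, and such edges carry at most a $1/H$ fraction of the degree of $u$. Since $2|x_ux_v|\le H^{1/2}x_u^2+H^{-1/2}x_v^2$, they contribute a matrix of norm at most $H^{-1/2}$. Thus $\lambda_{k+1}(\mathcal J_G)\ge\lambda_2(\mathcal J_G)\ge1-H^{-1/2}$.

## 4 Proof of Theorem 2

**Theorem 8 (Formal statement of Theorem 2).** *Let $k\ge2$ and $\varepsilon\in(0,1)$. For digraphs with polynomially bounded integer weights, there are one-pass algorithms with a degree oracle and exponential-time post-processing that, with high probability, find:*

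1. *for any integer $t\ge2$, a $(1+\varepsilon)(k+t-2)$-approximation, using $n^{1+1/t}\,\mathrm{poly}(k,t,1/\varepsilon,\log n)$ bits;*
2. *under the promise $\bar\rho_G(k)\ge\tau>0$, a $(1+\varepsilon)$-approximation, using $(n/\tau)\,\mathrm{poly}(k,1/\varepsilon,\log n)$ bits.*

In part 1, each vertex may discard a limited weight of arcs at each degree scale, and the remaining arcs are sampled. If too many remain, their number shows that random sets already form good clusters. We then raise the allowance for discarding. The algorithm ends with either a sparse subgraph that retains the optimal clusters, or enough random clusters.

We may assume $k,t,1/\varepsilon\le n$, since otherwise we can store the graph. Put
$$\delta=\varepsilon/12,\qquad\alpha=k+t-2,\qquad H=\lceil n^{1/t}\rceil,\qquad L=\lceil Ck^2t\,\delta^{-2}\log^2n\rceil$$
for a large constant $C$. In part 2 we take $t=2$ in the definition of $L$.

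**Ports.** Each vertex has an *out-port* and an *in-port*. The mass $\mu$ of a port is the corresponding degree, and we ignore ports of mass zero. An arc joins the out-port of its tail to the in-port of its head. Its *owner* is the endpoint of larger mass, with ties going to the tail.

We identify a cluster $(A,B)$ with the set $S$ of out-ports of $A$ and in-ports of $B$. Then $|S|\le n$. The *density* of $S$ is $w(S)/\mu(S)=\overline\phi(A,B)/2$, where $w(S)$ is the weight inside $S$.

To *sample an arc $e$ at threshold $\theta$* means to keep it independently with probability $q_e=\min\{1,w_e/\theta\}$, giving it weight $w_e/q_e$. The following lemma is proved in Appendix B.

**Lemma 9.** *Let $\sigma>0$, and let $E'$ be a fixed set of arcs with thresholds taking $O(t\log n)$ distinct values. Suppose that each arc with owner $u$ and other endpoint $v$ has threshold at most $(\sigma/L)\max\{\mu(v),2\mu(u)/n\}$. With high probability, the sampled weights $\widetilde w$ satisfy*
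$$|\widetilde w(S)-w_{E'}(S)|\le\delta\,w_{E'}(S)+\delta\sigma\mu(S)\quad\text{for every cluster }S .$$

**Algorithm.** We run a copy of the following procedure for each target density $\sigma$ in a geometric grid of ratio $1+\delta$, going down from $1/2$. In part 1 the grid reaches an inverse polynomial below every possible positive value of $\bar\rho_G(k)/(2\alpha)$. In part 2 it reaches $\tau/4$. A copy is *plain* in part 2, and also when $\sigma\ge\delta^2/4$. Otherwise it is *banded*.

A plain copy samples every arc. The threshold is $\sigma/L$ times the largest power of two not exceeding the smaller mass of its endpoints. It keeps at most $4nL/\sigma$ arcs in expectation.

A banded copy divides the ports into $O(\log n)$ *classes*. A class $c$ consists of the ports of one direction with mass in $(m_c/2,m_c]$, where $m_c$ is a power of two. Relative to $c$, the ports of the opposite direction form $t$ *bands*:

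- for $0\le s\le t-2$, band $s$ contains those of mass in $(m_cH^{-s-1},\,m_cH^{-s}]$;
- band $t-1$ contains those of mass at most $m_cH^{-(t-1)}$.

Band $s$ has total mass at most $nm_cH^{-s}$. Define
$$\theta_{c,s}\triangleq\frac{\sigma m_c}{LH^{s+1}} .$$
The copy maintains a counter $f(u,s)$ for each port and band. It also maintains a *level* $j_{c,s}$ and a *load* for each class and band. All of these start at zero. An arc $e$ whose owner $u$ is in class $c$, and whose other endpoint is in band $s$, is processed as follows.

1. Add $\min\{w_e,\theta_{c,0}\}$ to $f(u,s)$. Call $e$ *late* if now $f(u,s)>(j_{c,s}+1)\sigma\mu(u)$, and *early* otherwise.
2. If $e$ is early, $s\ge1$ and $w_e<\theta_{c,0}$, discard it. Otherwise sample it at threshold $\theta_{c,s}$.
3. If $e$ is late, add $q_e$ to the load of $(c,s)$. If that load reaches $nHL^2$, reset it to zero and increase $j_{c,s}$ by one.
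4. If $\sum_sj_{c,s}=\kappa$, stop this copy and declare an *overflow* in class $c$.

The counters, levels and discarded arcs do not depend on the coins. Since $H^t\ge n$, the thresholds of both kinds of copy satisfy the condition of Lemma 9.

After the pass, a copy that has not overflowed searches exhaustively for $k$ disjoint clusters with $\widetilde w(S)\ge(1-2\delta)\sigma\mu(S)>0$. It *succeeds* if it finds them. A copy that has overflowed always succeeds, with the clusters of Lemma 11 below. We return the answer of the successful copy with the largest $\sigma$, or arbitrary clusters if none succeeds.

**Lemma 10.** *With high probability, the following holds for every copy that does not overflow. Any clusters it returns have density at least $(1-4\delta)\sigma$ in $G$. It succeeds if it is plain and $\sigma\le\bar\rho_G(k)/2$, or if it is banded and $\sigma\le\bar\rho_G(k)/(2\alpha)$.*

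*Proof.* Let $E'$ be the set of arcs that are not discarded. By Lemma 9, a returned cluster has density at least $(1-3\delta)\sigma/(1+\delta)\ge(1-4\delta)\sigma$.

In a banded copy, a discarded arc is early and adds its full weight to a counter. Without an overflow, the levels of each class sum to at most $\kappa-1$. The discarded arcs owned by a port $u$ of class $c$ therefore weigh at most
$$\sum_{s=1}^{t-1}(j_{c,s}+1)\,\sigma\mu(u)\le\big((\kappa-1)+(t-1)\big)\sigma\mu(u)=(\alpha-1)\sigma\mu(u).$$
So under either hypothesis each optimal cluster $S$ has $w_{E'}(S)\ge\sigma\mu(S)$. Lemma 9 then gives $\widetilde w(S)\ge(1-2\delta)\sigma\mu(S)$. ∎

**Clusters from an overflow.** Before the pass, draw $O(\delta^{-2}\log n)$ independent colourings of $V$. In each colouring, every vertex independently receives

- the colour $+$ or the colour $-$, each with probability $\delta$;
- one of the colours $1,\dots,\kappa$, each with probability $\delta/\kappa$;
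- no colour, with the remaining probability $1-3\delta$.

During the pass we record, for each colouring, the total weight of the arcs from colour $+$ to colour $-$.

**Lemma 11.** *If a copy overflows, then with high probability its counters and the colourings yield $k$ disjoint clusters of density at least $(1-5\delta)\sigma$.*

*Proof.* The weight from $+$ to $-$ has mean $\delta^2w(E)$ and is at most $w(E)$. It is therefore at least $\delta^2w(E)/2$ with probability at least $\delta^2/2$. With high probability the best colouring achieves this, and we use that colouring. Its colour classes $+$ and $-$ form a cluster of mass at most $2w(E)$, and so of density at least $\delta^2/4>\sigma$. The estimates below hold with high probability for each colouring, and hence also for the chosen one.

Let $c$ be the class that overflowed, and write $j_s=j_{c,s}$. Distribute the indices $1,\dots,\kappa$ among the bands, giving $j_s$ of them to band $s$. For each band with $j_s\ge1$, let
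$$C_s=\{u\text{ in class }c:\ f(u,s)>j_s\sigma\mu(u)\},$$
and assign each uncoloured port of band $s$ independently to a uniformly random index of that band.

For an index $i$ of band $s$, let $S_i$ consist of the ports of $C_s$ whose vertex has colour $i$, together with the ports assigned to $i$. The bands are disjoint and contain ports of a single direction. So the $S_i$ are clusters, and they are vertex-disjoint from each other and from the first cluster. Let $\Phi_i$ be the sum of $f(u,s)$ over the ports $u\in C_s$ of colour $i$.

*The weight of $S_i$.* For $u\in C_s$, the counter $f(u,s)>j_s\sigma\mu(u)$ is a sum over distinct neighbours. Each term is at most $\theta_{c,0}\le\sigma\mu(u)/L$. Each neighbour is assigned to $i$ independently with probability $(1-3\delta)/j_s$. By the Chernoff bound, with high probability every such $u$ has weight at least $(1-4\delta)f(u,s)/j_s$ to the ports assigned to $i$. Hence
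$$w(S_i)\ge(1-4\delta)\,\Phi_i/j_s.\tag{4.1}$$

*The mass of $S_i$.* By the definition of $C_s$, its ports of colour $i$ have total mass at most $\Phi_i/(j_s\sigma)$.

Now consider the late arcs in the last completed load of $(c,s)$. Their owners lie in $C_s$. Their values $q_e$ sum to at least $nHL^2$, and each owner contributes at most $n$. By the Chernoff bound, with high probability the owners of colour $i$ contribute at least $\delta nHL^2/(2\kappa)$. Each such arc added at least $q_e\theta_{c,s}=\min\{w_e,\theta_{c,s}\}$ to its owner's counter. Therefore
$$\Phi_i\ge\frac{\delta nHL^2}{2\kappa}\,\theta_{c,s}=\frac{\delta L\sigma}{2\kappa}\cdot nm_cH^{-s}.$$
Since $L\ge2\kappa^2/\delta^2$ and $j_s\le\kappa$, the whole of band $s$ has mass at most $\delta\Phi_i/(j_s\sigma)$. Thus $\mu(S_i)\le(1+\delta)\Phi_i/(j_s\sigma)$. Together with (4.1), this gives density at least $(1-5\delta)\sigma$. ∎

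**Proof of Theorem 8.** If $\bar\rho_G(k)=0$, any output is correct. Otherwise, in part 1, Lemmas 10 and 11 show that a copy with $\sigma\ge\bar\rho_G(k)/(2\alpha(1+\delta))$ succeeds. They also show that every successful copy returns clusters of density at least $(1-5\delta)\sigma$. The ratio is therefore at most $\alpha(1+\delta)/(1-5\delta)\le(1+\varepsilon)\alpha$. The same argument, with $1$ in place of $\alpha$, applies to part 2.

It remains to bound the space of a banded copy. Each class has at most $\kappa$ completed loads and $t$ incomplete ones. So late arcs contribute $O((k+t)nHL^2\log n)$ samples in expectation.

An early arc that is not discarded adds exactly $q_e\theta_{c,0}$ to its counter, which is then at most $\kappa\sigma\mu(u)$. Such arcs contribute at most $\kappa LH$ expected samples per port and band.

By the Chernoff bound, with high probability no copy exceeds twice these bounds, and we abort if one does. The counters, the colourings and the $O(\delta^{-1}\log n)$ copies fit within the stated space. ∎

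**Corollary 12.** *Fix $k\ge2$. For graphs with polynomially bounded integer weights, the best ratio achievable in one pass with a degree oracle and $\widetilde O(n)$ bits is $\Theta(\log n/\log\log n)$.*

*Proof.* For the upper bound, use Theorem 8 with $t=\lceil\log n/\log\log n\rceil$. For the lower bound, fix a constant $a$, and use Theorem 4 with $\varepsilon=1/2$, $\tau=0$ and $t=\lfloor c\log n/\log\log n\rfloor$, where $0<c\le1$. Then $Q\le\log^{b}n$ for a constant $b=b(k)$, while $N\ge\log^{1/c}n$. If $1/c>a+b$, more than $n\log^an$ bits are needed. ∎

## 5 Proof of Theorem 3

Let $b=\lceil8\alpha\rceil$ and $g=\lfloor(n-2)/(2b)\rfloor$. Take disjoint vertex sets $L_1,\dots,L_g,R_1,\dots,R_g$ of size $b$, and a hub $z$ outside them. For every pair $(i,j)$, insert one unit-weight edge $e_{ij}$ between $L_i$ and $R_j$, chosen uniformly and independently. Let $m$ be the memory state at this point.

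Fix any $(i,j)$, and continue the stream as follows. Join $z$ to each vertex of $L_i\cup R_j$ with weight $n$. Join $z$ to every other vertex with weight $n^4$, and call those vertices *heavy*. The hub and the heavy vertices form a cluster of quality at least $1/2$. The endpoints of $e_{ij}$ form a cluster of quality at least $1/(2n)$.

A correct output therefore contains a cluster that avoids $z$ and has quality at least $1/(2\alpha n)$. This cluster has no heavy vertex, since its quality would then be at most $2/n^2$. So it lies in $L_i\cup R_j$, contains $e_{ij}$, and has at most $4\alpha$ vertices.

Thus, with probability at least $2/3$, the state $m$ and the coins locate $e_{ij}$ among at most $4\alpha^2\le b^2/16$ of its $b^2$ possible values. By Fano's inequality, given the coins, $m$ carries at least $\frac23\cdot4-1>1$ bit of information about $e_{ij}$. The edges $e_{ij}$ are independent, so $m$ has at least $g^2=\Omega(n^2/\alpha^2)$ bits. ∎

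## A Useful Inequalities

**Chernoff bound.** Let $X$ be a sum of independent random variables in $[0,\theta]$, with $\mathbf E[X]\le w$. For $\delta\in(0,1]$ and $y\ge0$,
$$\mathbf P\big[|X-\mathbf E[X]|>\delta w+y\big]\le2\exp\Big(-\frac{\delta(\delta w+y)}{3\theta}\Big).$$

**Maclaurin's inequality.** If non-negative numbers have mean $\gamma$, the product of $j$ of them, drawn uniformly without replacement, has expectation at most $\gamma^j$.

**Entropy inequality (Donsker–Varadhan).** For distributions $\nu,\pi$ on a finite set and any real function $F$,
$$\mathbf E_\nu[F]\le\mathrm{KL}(\nu\|\pi)+\ln\mathbf E_\pi[e^F].$$

**Superadditivity.** If $\pi=\prod_i\pi_i$ and $\nu$ has marginals $\nu_i$, then $\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le\mathrm{KL}(\nu\|\pi)$.

**Fano's inequality for lists.** Let $X$ be uniform on a finite set. Suppose that a list computed from $Y$ covers at most a $\beta$ fraction of the set, and contains $X$ with probability at least $p$. Then $I(X;Y)\ge p\log_2(1/\beta)-1$ bits.

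## B Omitted Detail from Section 4

*Proof of Lemma 9.* For a threshold value $\theta$, let $w_\theta$ and $\widetilde w_\theta$ be the original and sampled weights of the arcs of $E'$ with that threshold. Arcs with $q_e=1$ cause no error, and every other arc has sampled weight $0$ or $\theta$. By the Chernoff bound, for a large constant $c$, a fixed non-empty set $S'$ of ports violates
$$|\widetilde w_\theta(S')-w_\theta(S')|\le\delta\,w_\theta(S')+\frac{3c\,\theta\,|S'|\ln n}{\delta}\tag{B.1}$$
with probability at most $2n^{-c|S'|}$. There are at most $(2n)^j$ sets of $j$ ports. So with high probability (B.1) holds for all $\theta$ and all $S'$.

Given a cluster $S$ and a value $\theta$, let $S'$ be the set of endpoints of the arcs inside $S$ that have threshold $\theta$. The owner of such an arc lies in $S$, and has at least the mass of the other endpoint. Hence every $x\in S'$ satisfies
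$$\theta\le\frac\sigma L\max\Big\{\mu(x),\ \frac{2\mu(S)}n\Big\}.$$
Since $|S'|\le n$, summing over $x$ gives $\theta|S'|\le3\sigma\mu(S)/L$.

Now add (B.1) over the $O(t\log n)$ values of $\theta$. The total error is at most
$$\delta\,w_{E'}(S)+O\Big(\frac{t\log^2n}{\delta L}\Big)\sigma\mu(S).$$
The lemma follows from the choice of $L$. ∎
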